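\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb{R}}
\def\d{\mathrm d}
\def\E{\mathrm E}
\def\P{\mathrm P}
\def\1{{\bf 1}}
\newcommand{\noi}{\noindent}

\begin{document}

\title{Estimating the distribution of the autoregressive coefficient from random-coefficient AR(1) panels of fixed length with common shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $N$ random-coefficient AR(1) series of length $n$, driven by unobserved common shocks and by idiosyncratic shocks of unknown law, with bounded random loadings and scales. We prove that the distribution function $G$ of the autoregressive coefficient is identified, and can be estimated consistently, with $n$ fixed. Three periods suffice if the idiosyncratic shocks are not sub-Gaussian. Three periods do not suffice for Gaussian shocks, but five do, for all tails of Gaussian order and all continuous $G$. Neither length depends on the number of common shocks. For lighter tails with a regular positive density, $r$ common shocks and continuous $G$, $4r+4$ periods suffice. We also obtain a consistent goodness-of-fit test and, under power tails, an explicit three-period estimator with a polynomial rate and a Brownian bridge limit.
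\end{abstract}

\section{Introduction}

Households, firms and prices differ in how quickly they absorb a shock, and many of the shocks are shared by the whole population. A basic model with both features is the random-coefficient AR(1) panel
\begin{equation}\label{panel}
X_i(t)=a_iX_i(t-1)+b_i^\top\eta(t)+c_i\xi_i(t),
\end{equation}
observed for $i=1,\dots,N$ and $t=1,\dots,n$. The common shocks $\eta(t)\in\R^r$, the idiosyncratic shocks $\xi_i(t)$ and the individual parameters $(a_i,b_i,c_i)$ are unobserved. The object of interest is the distribution function (d.f.) $G$ of $a_i$, which governs the memory of the aggregated series, see Granger \cite{Gr}.

Leipus, Philippe, Pilipauskait\.e and Surgailis \cite{LPPS} studied \eqref{panel} with $r=1$ and estimated $G$ by the empirical d.f.\ of the individual sample autocorrelations. Consistency of that estimator requires $n\to\infty$, and their limit theorem requires $n/N\to\infty$. The parametric method of \cite{BSG} and the bias corrections of \cite{JW,OY} also need every $a_i$ to be estimated accurately. Most micro panels, however, have very many units and few periods. The question is whether long series are needed to learn $G$, or only to learn the individual $a_i$.

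For fixed $n$, the known answers concern independent units. Robinson \cite{Ro} and Pesaran and Yang \cite{PY} recover finitely many moments of $G$ from autocovariances, $n-3$ of them in \cite{PY}. Mavroeidis et al.\ \cite{MSW} recover $G$ under Gaussian errors and a completeness assumption. Song et al.\ \cite{SLN} treat Gaussian errors with finitely supported autoregressive and variance parameters. Tang and Yu \cite{TY} allow general errors but rely on continuously distributed exogenous covariates, which \eqref{panel} lacks. Under conditional mean restrictions alone, even the mean coefficient can be unidentified \cite{Ch22,Lee}. Common shocks add a further obstacle. For fixed $n$ they do not average out, so that across the population the innovations have an unknown serial dependence, which can be mistaken for autoregression.

We show that a fixed length is nevertheless enough. As in \cite{LPPS}, $a_i$ is independent of $(b_i,c_i)$, while $b_i$ and $c_i$ may be dependent and all laws are unknown. We assume in addition that $(b_i,c_i)$ is bounded, with $c_i\ge0$ not identically zero. Theorem \ref{main} gives the following sufficient lengths.
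\begin{center}
\begin{tabular}{llll}
\hline
Idiosyncratic shocks & Common shocks & $G$ & $n$\\
\hline
$\E e^{\delta\xi^2}=\infty$ for every $\delta>0$ & any number & arbitrary & $3$\\
$\E e^{\delta\xi^2}=\infty$ for some $\delta>0$ & any number & continuous & $5$\\
bounded continuous positive density & at most $r$ & continuous & $4r+4$\\
\hline
\end{tabular}
\end{center}
The boundary between the first two rows is real, since three periods do not identify $G$ for Gaussian $\xi$ (Theorem \ref{neg}). In these two rows the law of $\xi$ itself need not be identified, so one cannot proceed by first finding the noise and then removing it.

The proofs use the units that receive one very large shock. That the decay of such a shock reveals the coefficient is familiar from extreme value theory \cite{BS}. The approach is a form of identification at infinity \cite{Ch86}, which was applied to Gaussian mixtures in \cite{BK}. The main work is to undo the selection, because the units with a large observed value are not representative. For Gaussian tails a selection effect survives in the limit, and we remove it by a second passage to infinity that compares two values of $a$ at a time.

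Section 2 states the assumptions and describes the effect of a large shock. Section 3 contains the identification theorem and the counterexample. Estimation and goodness-of-fit testing are treated in Section 4, and the explicit three-period estimator in Section 5. Three auxiliary results are proved in the Appendix.

The letter $C$ denotes finite constants, not necessarily equal, and $\Rightarrow$ is weak convergence in the uniform norm. We call $\xi$ sub-Gaussian if $\E e^{\delta\xi^2}<\infty$ for some $\delta>0$. A prime always marks a second model, and a dot marks a derivative.

\section{The model and the effect of a large shock}

We condition on the common shocks. The units are then independent copies of a vector $X=(X(1),\dots,X(n))$ satisfying
\begin{equation}\label{model}
X(t)=aX(t-1)+\zeta(t),\qquad \zeta(t)=m(t)+c\,\xi(t),\qquad 2\le t\le n,
\end{equation}
where $m=(m(2),\dots,m(n))$ is the unit's response to the common shocks. A {\it model} is a specification of \eqref{model} with the following properties.

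\smallskip
\noi{\bf Assumption A$_1$}\ \ The $\xi(t)$ are independent copies of $\xi$, where $\E\xi=0$ and $0<\E\xi^2<\infty$.

\smallskip
\noi{\bf Assumption A$_2$}\ \ The random vector $(m,c)$ is bounded, $c\ge0$ and $\P(c>0)>0$. We rescale $\xi$ so that $\operatorname{ess\,sup}c=1$.

\smallskip
\noi{\bf Assumption A$_3$}\ \ The coefficient $a\in[-1,1]$ has d.f.\ $G$. There is an integrable random variable $U\ge|X(1)|$ such that $(a,U)$ is independent of $(m,c)$.

\smallskip
\noi{\bf Assumption A$_4$}\ \ $(\xi(2),\dots,\xi(n))$ is independent of $(a,U,X(1),m,c)$.

\smallskip
\noi The coordinates of $m$ may depend on each other and on $c$ in any way, and $X(1)$ may depend on $(a,m,c)$. A model has {\it rank at most $r$} if $m$ lies a.s.\ in a linear subspace of dimension at most $r$. Two models are {\it equivalent} if they give the same law of $X$.

\begin{rem}\label{stat}{\rm
Let \eqref{panel} be stationary, with $\eta(t)$ i.i.d., centred and square integrable. Let $a$, $(b,c)$, $\{\eta(t)\}$ and $\{\xi(t)\}$ be independent, with $b$ bounded, $\xi$ and $c$ as above, and $\E(1-|a|)^{-1/2}<\infty$. Put $m(t)=b^\top\eta(t)$ and
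$$
U=\operatorname{ess\,sup}|b|\ \Big|\sum_{j\ge0}a^j\eta(1-j)\Big|+\Big|\sum_{j\ge0}a^j\xi(1-j)\Big|.
$$
Then $\E U\le C\E(1-a^2)^{-1/2}<\infty$. So for almost every path of $\eta$ we obtain a model of rank at most $r$, with the same $G$. The condition on $a$ is weaker than $\E(1-|a|)^{-1}<\infty$, assumed in \cite{LPPS}. It allows both long memory and infinite variance.}
\end{rem}

\begin{lemma}\label{tails}
Equivalent models share each of the following properties: $\xi$ is sub-Gaussian; $\E e^{\delta|\xi|}<\infty$ for some $\delta>0$; $\xi$ is unbounded above. In the sub-Gaussian case, $\Lambda(\lambda):=\log\E e^{\lambda\zeta(2)}$ satisfies $\Lambda(\lambda)-\Lambda'(\lambda)=O(\lambda)$ as $\lambda\to\infty$.
\end{lemma}

\noi{\sc Proof.} Choose $K$ such that $\P(U\le K)>0$ in both models. For nondecreasing $\Phi\ge0$,
$$
\P(U\le K)\,\E\Phi(\zeta(2)-K)\le\E[\Phi(X(2));\,|X(1)|\le K]\le\E\Phi(\zeta(2)+K).
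$$
The same holds with $|\zeta(2)|$ and $|X(2)|$, and the middle term is common to both models. By A$_2$, each listed property holds for $\xi$ if and only if it holds for $\zeta(2)$. \hfill$\Box$

\medskip
To {\it tilt} a law by a weight $w\ge0$ is to multiply it by $w/\E w$. Suppose that $w$ is a function of one innovation $\zeta(k)$. Then, under the tilted law, $(a,U)$ keeps its distribution and stays independent of $(m,c)$. The $\xi(t)$ with $t\ne k$ also keep their distribution and their independence from the other variables. Such a tilt preserves $G$, but its weight is not observable.

For a given $2\le k<n$ put
$$
\widehat a=\frac{X(k+1)}{X(k)},\qquad R=\big(X(t)-\widehat aX(t-1)\big)_{t=k+2}^n,\qquad
\Delta_az=\big(z(t)-a^{t-k-1}z(k+1)\big)_{t=k+2}^n,
$$
with $\widehat a=0$ if $X(k)=0$. On vectors indexed by $k+1,\dots,n$, the kernel of $\Delta_a$ is spanned by $\gamma(a)=(1,a,\dots,a^{n-k-1})$. We write $M(\lambda)=\E e^{\lambda\xi}$.

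\begin{prop}\label{tilt}
Let $\xi$ be sub-Gaussian and unbounded above, and let $\P_\lambda$ be the law tilted by $e^{\lambda\zeta(k)}$. As $\lambda\to\infty$, the following statements hold.
\begin{enumerate}
\item[\rm(a)] $\P_\lambda(c\le1-\delta)+\P_\lambda(\zeta(k)\le z)=O(e^{-A\lambda})$ for all $\delta\in(0,1)$, $z\in\R$ and $A>0$.
\item[\rm(b)] $\widehat a-a\to0$ and $R-\Delta_a\zeta\to0$ in probability. More generally, this holds under any sequence of laws for which $\zeta(k)\to\infty$ in probability while $X(k-1)$ and $\zeta(t)$, $t>k$, are tight.
\item[\rm(c)] The laws of $(a,U,X(1),m,c,(\xi(t))_{t\ne k})$ are tight. Under any limit point $Q$ we have $c=1$, $|X(1)|\le U$, and $(a,U)$ has its original law and is independent of $m$. The $\xi(t)$, $t\ne k$, are independent copies of $\xi$, independent of the rest.
\end{enumerate}
\end{prop}

\noi The proof is given in the Appendix.

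\section{Identification of the distribution function}

\begin{theorem}\label{main}
Consider two equivalent models, with coefficient d.f.s $G$ and $G'$. Then $G=G'$ in each of the following cases.
\begin{enumerate}
\item[\rm(i)] $n\ge3$, and $\E e^{\delta\xi^2}=\infty$ for every $\delta>0$.
\item[\rm(ii)] $n\ge5$, $G$ is continuous, and $\E e^{\delta\xi^2}=\infty$ for some $\delta>0$.
\item[\rm(iii)] Both models have rank at most $r$, where $r\ge1$ and $n\ge4r+4$, $G$ is continuous, and $\xi$ has a bounded, continuous, strictly positive density $f$.
\end{enumerate}
\end{theorem}

\noi The conditions on $\xi$ and $G$ concern the first model only. In the proofs we discard surplus periods and take the smallest $n$ allowed.

\medskip
\noi{\sc Proof of (i).} We imitate a tilt on $\zeta(2)$ by a tilt on an estimate of it. Take $k=2$, let $\widetilde a$ be the point of $[-1,1]$ nearest to $\widehat a$, and put $S=X(2)-\widetilde aX(1)$. Then
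$$
S-\zeta(2)=(a-\widetilde a)X(1),\qquad |\widetilde a-a|\le2,\qquad |\widetilde a-a|\,|X(2)|\le|\zeta(3)|.
$$
On the event $\Omega_K=\{|X(1)|\le K\}$ we have $|S+\zeta(2)|\le2|X(2)|+2K$, and therefore
\begin{equation}\label{Sbound}
|S-\zeta(2)|\le2K,\qquad |S^2-\zeta(2)^2|\le2K|\zeta(3)|+4K^2.
\end{equation}
Let $q=2$ if $\E e^{\delta|\xi|}<\infty$ for some $\delta>0$, and $q=1$ otherwise. In both cases $\E e^{\delta|\zeta(2)|^q}=\infty$ for every $\delta>0$. Define
$$
W=\exp\{\delta(|S|^q\wedge L)\},\qquad w=\exp\{\delta(|\zeta(2)|^q\wedge L)\}.
$$
By \eqref{Sbound}, $|\log(W/w)|\le\delta T$ on $\Omega_K$, where $T=2K$ if $q=1$ and $T=C_K(1+|\xi(3)|)$ if $q=2$. The variable $T$ is independent of $w$ and has an exponential moment. Hence, uniformly in $L$,
\begin{equation}\label{Ww}
\frac{\E[|W-w|;\Omega_K]}{\E w}\le\E e^{\delta T}-1\to0\qquad(\delta\to0).
\end{equation}

Fix $\delta$ and let $L\to\infty$. Then $\E w\to\infty$, while $w\le e^{\delta z^q}$ on $\{|\zeta(2)|\le z\}$. So $|\zeta(2)|\to\infty$ in probability under the law tilted by $w$. Under that law $(a,U)$ keeps its distribution and $\zeta(3)$ is tight. It follows that $|X(2)|\to\infty$ and $\widetilde a-a\to0$ in probability. Together with \eqref{Ww} this gives, for continuous $\psi$ with $|\psi|\le1$,
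$$
\limsup_{\delta\to0}\limsup_{L\to\infty}\Big|\frac{\E[\psi(\widetilde a)W;\Omega_K]}{\E w}-\E\psi(a)\Big|\le\P(U>K).
$$
Applying this also to $\psi=1$ and dividing, we obtain
\begin{equation}\label{formula}
\int\psi\,\d G=\lim_{K\to\infty}\limsup_{\delta\to0}\limsup_{L\to\infty}\frac{\E[\psi(\widetilde a)W;\Omega_K]}{\E[W;\Omega_K]}.
\end{equation}
By Lemma \ref{tails}, \eqref{formula} holds in the second model with the same $q$. Its right side depends only on the law of $X$. \hfill$\Box$

\medskip
\noi{\sc Proof of (ii).} By (i) and Lemma \ref{tails} we may assume that $\xi$ and $\xi'$ are sub-Gaussian. If $\log M(\lambda)=o(\lambda^2)$ held both as $\lambda\to\infty$ and as $\lambda\to-\infty$, Chernoff's bound would give $\E e^{\delta\xi^2}<\infty$ for all $\delta$. Also,
$$
\log M(\lambda/2)-C\lambda\le\Lambda(\lambda)\le\log M(\lambda)+C\lambda,\qquad\lambda\ge1.
$$
After replacing $X$ by $-X$ if necessary, we thus have
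$$
s:=\limsup_{\lambda\to\infty}2\Lambda(\lambda)/\lambda^2\in(0,\infty).
$$
In particular $\xi$ and $\xi'$ are unbounded above. We use Proposition \ref{tilt} with $k=2$ and write $x=X(1)$. In this proof the vectors $m,\zeta,u,v,\omega$ have coordinates indexed by $t=3,4,5$.

\smallskip
\noi{\it Step 1: a large shock at time 2.} Let $\lambda\to\infty$ along a sequence on which $2\Lambda(\lambda)/\lambda^2\to s$ and on which the limits $Q,Q'$ of Proposition \ref{tilt}(c) exist. For $|\theta|<1$,
$$
\log\E_\lambda e^{\theta\lambda\zeta(2)}=\Lambda((1+\theta)\lambda)-\Lambda(\lambda)\le\lambda^2\big(s\theta+s\theta^2/2+o(1)\big).
$$
Chernoff's bound with small $\theta$ of either sign shows that $\zeta(2)/\lambda\to s$, and so $X(2)/\lambda\to s$, in $\P_\lambda$-probability. By Lemma \ref{tails} the same is true in the second model. Put $\kappa=1/s$ and consider the observable weight
\begin{align*}
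W&=\1(X(2)\ge s\lambda/2)\,e^{\lambda(X(2)-\widehat ax)}\\
&=\1(X(2)\ge s\lambda/2)\,e^{\lambda\zeta(2)}\,e^{-\lambda x\zeta(3)/X(2)}.
\end{align*}
For bounded $x$ and $X(2)\ge s\lambda/2$, the last factor is at most $Ce^{C|\xi(3)|}$, which is integrable and whose law does not depend on $\lambda$. Hence, for continuous $h$ with compact support,
$$
e^{-\Lambda(\lambda)}\E[h(x,\widehat a,R)W]\to\E_Q\big[h(x,a,\Delta_a\zeta)e^{-\kappa x\zeta(3)}\big].
$$
The expectation on the left is the same in both models. Choosing $h$ for which both limits are positive, we see that $e^{\Lambda'-\Lambda}$ tends to some $C_0\in(0,\infty)$. The two limit measures are therefore proportional.

The weight $e^{-\kappa x\zeta(3)}$ is positive, so $G$ and $G'$ have the same null sets. Put $\rho=C_0\,\d G'/\d G$. It suffices to prove that $\rho$ is $G$-a.e.\ constant. Let $\E_a,\E'_a$ denote conditional expectations given $a$ under $Q,Q'$. Disintegration gives, for $G$-a.e.\ $a$ and all measurable $h\ge0$,
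\begin{equation}\label{cond}
\E_a\big[h(x,\Delta_a\zeta)e^{-\kappa x\zeta(3)}\big]=\rho(a)\,\E'_a\big[h(x,\Delta_a\zeta)e^{-\kappa x\zeta(3)}\big].
\end{equation}
Under $\E_a$ the vector $m$ is independent of $U$ and has a compactly supported law $H$ that does not depend on $a$. Define $H'$ in the same way.

\smallskip
\noi{\it Step 2: Laplace transforms.} If $u\perp\gamma(a)$, then $u^\top\zeta$ is a function of $\Delta_a\zeta$. Put
$$
v=u-(\kappa x,0,0),\qquad \ell=\log(M/M').
$$
In \eqref{cond} take the test function $h(x)e^{u^\top\zeta}/\prod_tM'(v_t)$ and integrate out the $\xi(t)$. This gives
\begin{equation}\label{lap}
\E_a\big[h(x)e^{v^\top m+\sum_t\ell(v_t)}\big]=\rho(a)\,\E'_a\big[h(x)e^{v^\top m}\big],\qquad u\perp\gamma(a).
\end{equation}

We claim that $\ell$ is Lipschitz. Fix $a\ne0$ for which \eqref{lap} holds with $0<\rho(a)<\infty$. Disintegrate in $x$, first for a countable dense set of $u$ and then for all $u$ by continuity. For some $x$ we get
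$$
\sum_t\ell(v_t)=\text{const}+\log\E'_a[e^{v^\top m}\,|\,x]-\log\E_a[e^{v^\top m}\,|\,x]
$$
on the whole plane $v^\top\gamma(a)=-\kappa x$. The right side is Lipschitz in $v$ because $m$ is bounded. Differentiating in the direction $(a,-1,0)$ shows that $a\dot\ell(v_3)-\dot\ell(v_4)$ is bounded on the plane. There $(v_3,v_4)$ ranges over all of $\R^2$, so $\dot\ell$ is bounded.

\smallskip
\noi{\it Step 3: a direction common to two coefficients.} For a pair $(a_1,a_2)$ put
$$
\omega=(a_1a_2,\,-a_1-a_2,\,1).
$$
Then $\omega^\top\gamma(a)=(a-a_1)(a-a_2)$, so $\omega$ is orthogonal to both $\gamma(a_1)$ and $\gamma(a_2)$.

The function $\sigma(a_1,a_2)=\max\{\omega^\top m:m\in\operatorname{supp}H\}$ is convex in each variable separately. A convex function of one variable is differentiable outside a countable set, and $G$ is continuous. By Fubini's theorem, for $G\otimes G$-a.e.\ pair we have $a_1\ne a_2$ and both partial derivatives of $\sigma$ exist. At such a pair every maximizer satisfies
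$$
a_2m(3)-m(4)=\partial\sigma/\partial a_1,\qquad a_1m(3)-m(4)=\partial\sigma/\partial a_2,\qquad\omega^\top m=\sigma.
$$
These three equations are linearly independent, so the maximizer $m_*$ is unique. The same argument gives a unique maximizer $m'_*$ on $\operatorname{supp}H'$ for a.e.\ pair. Fix such a pair, with $a_1a_2\ne0$, and with \eqref{lap} valid and $0<\rho<\infty$ at both points.

\smallskip
\noi{\it Step 4: the second limit.} In \eqref{lap} with $a=a_i$, replace $u$ by $u+\mu\omega$ and let $\mu\to\infty$. Under the conditional law tilted by $e^{\mu\omega^\top m}$ we have $m\to m_*$ in probability. The variable $x$ stays tight, because $|x|\le U$ and the law of $U$ is unchanged. Pass to a subsequence on which the law of $x$ converges to a probability measure $\nu_i$, and to $\nu'_i$ in the second model, for $i=1,2$. By Step 2 and the Arzel\`a--Ascoli theorem we may also assume that
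$$
\ell(\mu\omega_t+z)-\ell(\mu\omega_t)\to\ell_t(z)\quad\text{locally uniformly in }z,\qquad t=3,4,5.
$$
For continuous $h\ge0$ with compact support, \eqref{lap} becomes
$$
J_\mu\Big(\int h(x)e^{v^\top m_*+\sum_t\ell_t(v_t)}\nu_i(\d x)+o(1)\Big)=\rho(a_i)\int h(x)e^{v^\top m'_*}\nu'_i(\d x)+o(1),
$$
where still $v=u-(\kappa x,0,0)$, and
$$
J_\mu=e^{\sum_t\ell(\mu\omega_t)}\int e^{\mu\omega^\top m}\d H\Big/\int e^{\mu\omega^\top m}\d H'.
$$
The essential point is that $J_\mu$ does not depend on $i$. Choosing $h$ with both integrals positive shows that $J_\mu\to J\in(0,\infty)$. With $\psi_t(z)=\ell_t(z)+z(m_*(t)-m'_*(t))$ we obtain
\begin{equation}\label{last}
J\,e^{\sum_t\psi_t(v_t)}\,\nu_i(\d x)=\rho(a_i)\,\nu'_i(\d x)\qquad\text{for all }u\perp\gamma(a_i).
\end{equation}

The right side does not involve $u$. Hence, for $\nu_i$-a.e.\ $x$,
$$
\psi_3(-\kappa x-a_iv_4-a_i^2v_5)+\psi_4(v_4)+\psi_5(v_5)
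$$
is constant in $(v_4,v_5)\in\R^2$. Since $a_i\ne0$, this is Pexider's equation, whose continuous solutions are affine. As $\psi_t(0)=0$, we get $\psi_t(z)=\theta_tz$, where $(\theta_3,\theta_4,\theta_5)$ is a multiple of $\gamma(a_i)$. This holds for both $i=1$ and $i=2$, so all $\theta_t$ vanish. Taking total masses in \eqref{last} gives $\rho(a_1)=J=\rho(a_2)$. Thus $\rho$ is a.e.\ constant and $G=G'$. \hfill$\Box$

\medskip
\noi{\sc Proof of (iii).} Again we may assume that $\xi$ and $\xi'$ are sub-Gaussian. By Lemma \ref{sameF} in the Appendix, $\xi'$ also has density $f$. We select the units that pass through zero just before a large shock.

\smallskip
\noi{\it Step 1: the time of the shock.} Let $V$ be a subspace of dimension at most $2r$ that contains $m$ a.s.\ in both models. Call $t$ a {\it pivot} if some vector of $V$ has its last nonzero coordinate at $t$. There are $\dim V$ pivots, so one of the $2r+1$ pairs $(2,3),(4,5),\dots,(4r+2,4r+3)$ contains none. Let $(k-1,k)$ be the first such pair, and write $k=2j+3$ with $0\le j\le2r$.

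A vector of $V$ that vanishes after time $k$ vanishes also at $k$ and $k-1$. So, on $V$, $m(k-1)$ is a linear function of $(m(t))_{t>k}$. At least $j$ pivots precede $k-1$. Hence the restriction of $V$ to the times $t>k$ has dimension at most
$$
2r-j<4r+1-2j=n-k.
$$
Being a proper subspace, it contains $\gamma(a)$ for only finitely many $a$. For all other $a$ the map $\Delta_a$ is injective on it. Consequently, for these $a$,
\begin{equation}\label{recover}
m(k-1)=\varphi(a,\Delta_am),\qquad m\in V,
\end{equation}
with a measurable $\varphi$ common to both models. (If $k=n-1$, then $\Delta_am$ is empty and $\varphi=0$.)

\smallskip
\noi{\it Step 2: the limit.} Put $x=X(k-2)$ and
$$
W=\tfrac12\lambda^2\,\1(|X(k-1)|\le\lambda^{-2})\,e^{\lambda X(k)}.
$$
On $\{W\ne0\}$ we have $e^{\lambda X(k)}=(1+O(\lambda^{-1}))e^{\lambda\zeta(k)}$. Consider $e^{-\Lambda_k}\E[h(x,\widehat a,R)W]$ for bounded continuous $h$, where $e^{\Lambda_k}=\E e^{\lambda\zeta(k)}$. By Proposition \ref{tilt}(a), the event $\{c<1/2\}$ contributes $O(\lambda^2e^{-\lambda})$. On its complement, integrate over $\xi(k-1)$. This replaces $X(k-1)$ by an independent variable $Y$, uniform on $[-\lambda^{-2},\lambda^{-2}]$, and replaces the normalized indicator by the bounded factor
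$$
c^{-1}f\big((Y-ax-m(k-1))/c\big).
$$
By Proposition \ref{tilt}(b),(c), along a subsequence common to both models the expression converges to
$$
\E_Q\big[h(x,a,\Delta_am+\Delta_a\xi)\,f(-ax-m(k-1))\big].
$$
As before, the two limit measures are proportional. In particular $G'$ has the same null sets as $G$, and so is continuous.

Under either weighted measure, $\Delta_a\xi$ is independent of $m$ given $(x,a)$. Its conditional law is the same in both models. Its characteristic function is analytic, hence nonzero on a dense set, and can be cancelled. Therefore the images of $f(-ax-m(k-1))Q$ and $f(-ax-m(k-1))Q'$ under $(x,a,\Delta_am)$ are proportional. By \eqref{recover}, the weight is a.s.\ the same positive function of $(x,a,\Delta_am)$ in both models. Dividing by it and taking the marginal of $a$ shows that $G$ and $G'$ are proportional, hence equal. \hfill$\Box$

\medskip
Two periods cannot suffice in (i), since A$_3$ allows $X(1)=0$. The next theorem shows that the tail condition in (i) cannot be relaxed so as to admit the normal law.

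\begin{theorem}\label{neg}
Let $n=3$. There are two equivalent models with $G\ne G'$ in both of which $\xi$ is standard normal, $c=1$, $m$ is uniform on $[0,1]^2$, $X(1)\in\{0,1\}$, and $a$ has a smooth positive density on $(0,1)$.
\end{theorem}

\noi{\sc Proof.} Write $m=(m_2,m_3)$ and $\partial_t=\partial/\partial m_t$, and let $\phi$ be the standard normal density. Given $(a,m)$ and $X(1)=x$, the density of $(X(2),X(3))$ at $(y_2,y_3)$ is $p_x=\phi(e_2)\phi(e_3)$, where $e_2=y_2-ax-m_2$ and $e_3=y_3-ay_2-m_3$. We have $\partial_tp_x=e_tp_x$ and $\partial_2\partial_3p_x=e_2e_3p_x$. Therefore
\begin{equation}\label{pde}
\partial_ap_x=(xe_2+y_2e_3)p_x=x\partial_2p_x+(ax+m_2)\partial_3p_x+\partial_2\partial_3p_x.
\end{equation}
Let $\mathcal S$ be the space of smooth functions on $(0,1)\times[0,1]^2$ that have compact support in $a$ and vanish when $m$ is on the boundary of the square. Put
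$$
A=\partial_a-m_2\partial_3+\partial_2\partial_3,\qquad D=\partial_2+a\partial_3.
$$
For $g\in\mathcal S$, integration by parts and \eqref{pde} give
\begin{equation}\label{null}
\int p_x\,(A-xD)g\ \d a\,\d m=0\qquad\text{for all }y_2,y_3.
\end{equation}
No boundary terms occur, because $g$ vanishes on all four edges and $\partial_3g$ vanishes on the edges $m_2\in\{0,1\}$.

Take a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$. By Lemma \ref{solve} in the Appendix, there are $g_0,g_1\in\mathcal S$ with $Ag_0+(A-D)g_1=\chi(a)$. For small $\epsilon\ge0$ give $(a,m,X(1))$ the joint density
$$
\tfrac12+\epsilon\,(A-xD)g_x(a,m),\qquad x\in\{0,1\}.
$$
Summing over $x$ shows that $a$ has density $1+\epsilon\chi$ and is independent of the uniform vector $m$. So A$_3$ holds with $U=1$. By \eqref{null}, the law of $X$ does not depend on $\epsilon$. \hfill$\Box$

\begin{rem}{\rm
This example corresponds to two common shocks and a nonstationary initial value. With Theorem \ref{main}(ii), it shows that for Gaussian $\xi$ and continuous $G$ the least identifying length under A$_1$--A$_4$ is four or five.}
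\end{rem}

\section{Estimation and goodness-of-fit testing}

We turn Theorem \ref{main} into an estimator by the minimum distance method, which was used for static random-coefficient regression in \cite{BM}. For an integer $B\ge1$, let $\mathcal M_B$ be the set of specifications \eqref{model} with i.i.d.\ centred $\xi(t)$ that satisfy A$_3$, A$_4$ and
$$
0\le c\le1,\qquad\max_t|m(t)|\le B,\qquad\E U\le B,\qquad\E\xi^2\le B.
$$
In case (iii) we also require that $\E mm^\top$ has rank at most $r$. We identify a member with the law of $(a,U,X(1),m,c)$ together with the law of $\xi$. These laws are tight and all the constraints pass to weak limits, so $\mathcal M_B$ is compact. Both the law of $X$ and the law of $a$ are weakly continuous on $\mathcal M_B$.

For two laws on $\R^n$, let $d$ be the $L^2$ distance between their characteristic functions with respect to the standard Gaussian measure. Let $P$ be the true law of $X$ and $P_N$ the empirical law of the $N$ units. Then $\E d(P_N,P)^2\le1/N$, and changing one unit changes $d(P_N,P)$ by at most $2/N$. The bounded differences inequality \cite{McD} gives
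\begin{equation}\label{conc}
\P\big(N^{1/2}d(P_N,P)>1+z\big)\le e^{-z^2/2},\qquad z>0.
\end{equation}

Let $\widehat B$ be the least $B$ for which some member of $\mathcal M_B$ has its law of $X$ within $N^{-1/3}$ of $P_N$, with $\widehat B=1$ if there is none. Choose, measurably, a member of $\mathcal M_{\widehat B}$ closest to $P_N$, and let $\widehat G_N$ be its coefficient d.f.

To test $H_0\colon G\in\mathcal G$ at level $\varpi\in(0,1)$, reject when no member of $\mathcal M_{\widehat B}$ with coefficient d.f.\ in $\mathcal G$ has its law of $X$ within
$$
N^{-1/2}\big(1+\sqrt{2\log(1/\varpi)}\big)
$$
of $P_N$. Here $\mathcal G$ may be a single d.f.\ or, for example, the Beta family.

\begin{theorem}\label{est}
Let $n$ be fixed and let the true model satisfy one of the conditions of Theorem \ref{main}. Then $\widehat G_N\to G$ weakly a.s.\ as $N\to\infty$, and the convergence is uniform if $G$ is continuous. The test has asymptotic level at most $\varpi$. Its power tends to one whenever $G$ lies outside the weak closure of $\mathcal G$.
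\end{theorem}

\noi{\sc Proof.} A member of $\mathcal M_B$ that generates $P$ cannot have $c\,\xi(2)=0$ a.s., because $X(2)$ would then be bounded on each event $\{|X(1)|\le K\}$, whereas the true $\xi$ is unbounded. After rescaling it is therefore a model, and by Theorem \ref{main} its coefficient d.f.\ is $G$.

Let $B_0$ be the least $B$ for which such a member exists. For $B<B_0$, compactness shows that the laws generated by $\mathcal M_B$ are at positive distance from $P$. By \eqref{conc} and the Borel--Cantelli lemma, a.s.\ $d(P_N,P)\le N^{-1/3}$ and $\widehat B=B_0$ for all large $N$. Every limit point of the chosen members then generates $P$, so $\widehat G_N\to G$ weakly. Weak convergence to a continuous d.f.\ is uniform.

Under $H_0$, a member of $\mathcal M_{B_0}$ generating $P$ has its d.f.\ in $\mathcal G$, and \eqref{conc} gives the level. If $G$ is outside the closure of $\mathcal G$, the members of $\mathcal M_{B_0}$ with d.f.\ in that closure form a compact set, none of whose elements generates $P$. Their distance from $P$ is bounded below, so the test eventually rejects. \hfill$\Box$

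\begin{cor}
Consider the stationary panel of \cite{LPPS}, that is, the panel of Remark \ref{stat} with $r=1$ and continuous $G$. Suppose that $\E e^{\delta\xi^2}=\infty$ for some $\delta>0$, or that $\xi$ has a bounded, continuous, strictly positive density. Then the estimator built from eight periods with the rank bound $r=1$ satisfies $\sup_x|\widehat G_N(x)-G(x)|\to0$ a.s. Five periods suffice in the first case.
\end{cor}

\noi{\sc Proof.} The estimator does not use $\eta$. Apply Theorem \ref{est} conditionally on $\eta$. \hfill$\Box$

\section{Asymptotics of an empirical distribution function under power tails}

Heavy tails make the growth condition of \cite{LPPS} more demanding. For fixed $n$ they help, and lead to a simple estimator.

\smallskip
\noi{\bf Assumption A$_5$}\ \ For some $\alpha>2$, $\xi$ has a density with $f(y)\le C|y|^{-\alpha-1}$ for $y\ne0$, and $\P(|\xi|>y)\ge C^{-1}y^{-\alpha}$ for $y\ge1$. The d.f.\ $G$ is H\"older continuous on $\R$ with exponent $\varrho\in(0,1]$.

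\smallskip
For a threshold $z=z_N$ put $I_N=\{i\le N:|X_i(1)|\le z/2,\ |X_i(2)|>z\}$ and
$$
\widetilde G_N(x)=\frac1{|I_N|}\sum_{i\in I_N}\1\Big(\frac{X_i(3)}{X_i(2)}\le x\Big).
$$

\begin{theorem}
Let A$_1$--A$_5$ hold with $n=3$, and let $z\to\infty$ and $Nz^{-\alpha}\to\infty$. Then
$$
\sup_x|\widetilde G_N(x)-G(x)|=O_{\rm p}\big(z^{-\varrho}+(Nz^{-\alpha})^{-1/2}\big).
$$
For $z=N^{1/(\alpha+2\varrho)}$ the rate is $N^{-\varrho/(\alpha+2\varrho)}$. If instead $Nz^{-\alpha-2\varrho}\to0$, then
$$
|I_N|^{1/2}(\widetilde G_N-G)\ \Rightarrow\ \mathbb B\circ G,
$$
where $\mathbb B$ is a standard Brownian bridge.
\end{theorem}

\noi{\sc Proof.} Let $\Omega=\{|X(1)|\le z/2,\ |X(2)|>z\}$ and $\Omega_0=\{|\zeta(2)|>z\}$. Their symmetric difference is contained in
$$
\big(\Omega_0\cap\{|X(1)|>z/2\}\big)\ \cup\ \big\{\big||\zeta(2)|-z\big|\le|X(1)|\le z/2\big\}.
$$
Let $z$ be large and condition on $(a,X(1),m,c)$. On $\{|y|\ge z/2\}$ the law of $\zeta(2)$ has a density bounded by $C|y|^{-\alpha-1}$, uniformly in $m$ and $c\le1$. Hence both events above have probability at most $Cz^{-\alpha-1}\E U$. On the other hand, $\P(\Omega_0)$ is of exact order $z^{-\alpha}$.

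On $\Omega$ we have $|X(3)/X(2)-a|\le T:=C(1+|\xi(3)|)/z$. Moreover $a$, $T$ and $\Omega_0$ are independent. So the conditional d.f.\ $G_z$ of $X(3)/X(2)$ given $\Omega$ satisfies
$$
\E G(x-T)-C/z\le G_z(x)\le\E G(x+T)+C/z,
$$
which gives $\sup_x|G_z(x)-G(x)|=O(z^{-\varrho})$.

Given $I_N$, the selected ratios are i.i.d.\ with d.f.\ $G_z$. Thus $|I_N|^{1/2}(\widetilde G_N-G_z)$ is distributed as a uniform empirical process composed with $G_z$. Since $|I_N|/(N\P(\Omega))\to1$ in probability and $G_z\to G$ uniformly, Donsker's theorem shows that this process converges to $\mathbb B\circ G$. Both assertions follow. \hfill$\Box$

\medskip
The limit does not depend on the common shocks. So the Kolmogorov--Smirnov test of a simple hypothesis applies to $\widetilde G_N$ with its usual critical values. Several questions remain open.
\begin{enumerate}
\item We do not know whether four periods suffice for Gaussian shocks, or whether the length in Theorem \ref{main}(iii) must grow with $r$.
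\item Unbounded loadings are not covered. Nor are shocks lighter than Gaussian without a positive density, such as bounded shocks.
\item The statements of Theorem \ref{est} hold for each fixed model. We give neither a rate nor an efficient algorithm for $\widehat G_N$, and we do not claim that the rate of $\widetilde G_N$ is optimal.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{BS} B.\ Basrak and J.\ Segers. Regularly varying multivariate time series. {\it Stochastic Process.\ Appl.}, 119:1055--1080, 2009.
\bibitem{BSG} J.\ Beran, M.\ Sch\"utzner and S.\ Ghosh. From short to long memory: aggregation and estimation. {\it Comput.\ Statist.\ Data Anal.}, 54:2432--2442, 2010.
\bibitem{BM} R.\ Beran and P.W.\ Millar. Minimum distance estimation in random coefficient regression models. {\it Ann.\ Statist.}, 22:1976--1992, 1994.
\bibitem{BK} C.\ Bruni and G.\ Koch. Identifiability of continuous mixtures of unknown Gaussian distributions. {\it Ann.\ Probab.}, 13:1341--1357, 1985.
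\bibitem{Ch86} G.\ Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. {\it J.\ Econometrics}, 32:189--218, 1986.
\bibitem{Ch22} G.\ Chamberlain. Feedback in panel data models. {\it J.\ Econometrics}, 226:4--20, 2022.
\bibitem{Gr} C.W.J.\ Granger. Long memory relationships and the aggregation of dynamic models. {\it J.\ Econometrics}, 14:227--238, 1980.
\bibitem{Gro} M.\ Gromov. {\it Partial Differential Relations}. Springer, 1986.
\bibitem{Ho} L.\ H\"ormander. {\it The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{JW} K.\ Jochmans and M.\ Weidner. Inference on a distribution from noisy draws. arXiv:1803.04991.
\bibitem{KLR} A.M.\ Kagan, Yu.V.\ Linnik and C.R.\ Rao. {\it Characterization Problems in Mathematical Statistics}. Wiley, 1973.
\bibitem{Lee} W.\ Lee. Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.
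\bibitem{LPPS} R.\ Leipus, A.\ Philippe, V.\ Pilipauskait\.e and D.\ Surgailis. Nonparametric estimation of the distribution of the autoregressive coefficient from panel random-coefficient AR(1) data. {\it J.\ Multivariate Anal.}, 153:121--135, 2017.
\bibitem{MSW} S.\ Mavroeidis, Y.\ Sasaki and I.\ Welch. Estimation of heterogeneous autoregressive parameters with short panel data. {\it J.\ Econometrics}, 188:219--235, 2015.
\bibitem{McD} C.\ McDiarmid. On the method of bounded differences. In {\it Surveys in Combinatorics}, pages 148--188. Cambridge Univ.\ Press, 1989.
\bibitem{OY} R.\ Okui and T.\ Yanagi. Panel data analysis with heterogeneous dynamics. {\it J.\ Econometrics}, 212:451--475, 2019.
\bibitem{PY} M.H.\ Pesaran and L.\ Yang. Heterogeneous autoregressions in short $T$ panel data models. arXiv:2306.05299.
\bibitem{Ro} P.M.\ Robinson. Statistical inference for a random coefficient autoregressive model. {\it Scand.\ J.\ Statist.}, 5:163--168, 1978.
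\bibitem{SLN} M.\ Song, S.\ Lee and S.\ Ng. Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.
\bibitem{TY} X.\ Tang and P.\ Yu. Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.
\end{thebibliography}

\section{Appendix: auxiliary results and their proofs}

\noi{\sc Proof of Proposition \ref{tilt}.} (a) Since $\E\xi=0$, $M$ is nondecreasing on $[0,\infty)$. As $m$ is bounded,
$$
\P_\lambda(c\le1-\delta)\le\frac{e^{C\lambda}M((1-\delta)\lambda)}{\P(c\ge1-\delta/2)\,M((1-\delta/2)\lambda)}.
$$
The function $\log M$ is convex, and its derivative tends to infinity because $\xi$ is unbounded above. So the right side decays faster than any exponential. Also $\P_\lambda(\zeta(k)\le z)\le e^{-A\lambda}/\P(\zeta(k)>z+A)$ for every $A>0$.

(b) Under the stated conditions $X(k)\to\infty$ in probability, and the recursion \eqref{model} gives $X(t)/X(k)-a^{t-k}\to0$ for $t>k$. Now use the identities
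$$
\widehat a-a=\frac{\zeta(k+1)}{X(k)},\qquad X(t)-\widehat aX(t-1)=\zeta(t)-\zeta(k+1)\frac{X(t-1)}{X(k)}.
$$
The laws $\P_\lambda$ satisfy these conditions by (a), because $U$ and the $\xi(t)$, $t\ne k$, keep their distributions.

(c) Tightness follows for the same reason, and $c=1$ follows from (a). Independence and the inequality $|X(1)|\le U$ are preserved under weak limits. \hfill$\Box$

\medskip
The last step of the next proof is a cumulant argument of the kind used in \cite{KLR}.

\begin{lemma}\label{sameF}
Let two equivalent models have rank at most $r$, where $r\ge1$ and $n=4r+4$. If $\xi$ is sub-Gaussian and unbounded above, then $\xi'$ has the same law as $\xi$.
\end{lemma}

\noi{\sc Proof.} Take $k=2$, and $K$ with $\P(U\le K)>0$ in both models. Tilt by the observable weight $\1(|X(1)|\le K)e^{\lambda X(2)}$. The resulting law has density at most $Ce^{2K\lambda}$ with respect to $\P_\lambda$. By Proposition \ref{tilt}(a) we still have $c\to1$ and $\zeta(2)\to\infty$, so part (b) applies. Along a subsequence, $(\widehat a,R)$ converges in law to $(a,\Delta_a(m+\xi))$. Here $(a,m)$ has some limit law, and $\xi(3),\dots,\xi(n)$ are independent of it. The limit law of $(\widehat a,R)$ is the same in both models.

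Fix a value of $a$ at which the two conditional laws of $\Delta_a(m+\xi)$ agree and $m$ lies a.s.\ in the respective subspaces. With $\ell=\log(M/M')$, for all $u=(u_3,\dots,u_n)\perp\gamma(a)$,
$$
\sum_{t\ge3}\ell(u_t)=\log\E'[e^{u^\top m}\,|\,a]-\log\E[e^{u^\top m}\,|\,a],
$$
where the expectations refer to the limit laws. Since $n-2>2r+1$, there is a vector $\tau\ne0$ orthogonal to $\gamma(a)$ and to the restrictions of both subspaces to $t\ge3$. The right side is constant in the direction $\tau$. Hence $\sum_t\tau_t\dot\ell(u_t)=0$ for $u\perp\gamma(a)$.

The function $\ell$ is real analytic, with $\ell(0)=\dot\ell(0)=0$. Suppose that $\ell\not\equiv0$, and let $p\ge2$ be its order of vanishing at zero. Then
$$
\sum_{t\ge3}\tau_tu_t^{p-1}=0\qquad\text{whenever }u_3=-\sum_{t\ge4}a^{t-3}u_t.
$$
If $p=2$, the choice $u=\tau$ gives a contradiction. If $p\ge3$, the coefficient of $u_4^{p-2}u_5$ shows that $\tau_3a=0$, so the term $t=3$ vanishes identically. Then $\tau_t=0$ for all $t\ge4$, and $\tau\perp\gamma(a)$ forces $\tau_3=0$, again a contradiction. Thus $M=M'$. \hfill$\Box$

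\medskip
The last lemma uses the notation of the proof of Theorem \ref{neg}. Solving an underdetermined equation by means of commutators is an idea from \cite[Section 2.3.8]{Gro}. We also use Borel's lemma \cite[Theorem 1.2.6]{Ho}: a formal power series, whose coefficients are smooth functions of further variables in a compact set, is the Taylor series of a smooth function. That function is obtained by multiplying each term by a sufficiently narrow cutoff and summing.

\begin{lemma}\label{solve}
If $\chi\in C_c^\infty(0,1)$ and $\int\chi=0$, then $\chi(a)$ belongs to $\mathcal N:=A\mathcal S+D\mathcal S=A\mathcal S+(A-D)\mathcal S$.
\end{lemma}

\noi{\sc Proof.} Call a function {\it flat} on a subset of the square if all its derivatives vanish there, for every $a$. We subtract elements of $\mathcal N$ from $\chi$ in three stages. All functions below have compact support in $a$.

{\it Corners.} Let $(p,q)$ be the coordinates $(m_2,m_3)$ centred at a corner. Then
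$$
A\big(\varphi(a)p^{i+1}q^{j+1}\big)=(i+1)(j+1)\varphi(a)p^iq^j+\text{terms of higher degree in }(p,q).
$$
By induction on the degree, $Ag=\chi$ has a formal solution divisible by $pq$, with coefficients supported in $\operatorname{supp}\chi$. Its Borel sum, cut off near the corner, lies in $\mathcal S$. Doing this at each corner leaves a remainder that is flat at all four corners.

{\it Edges.} Let $p$ be the normal coordinate of an edge. For a function $\varphi$ of $a$ and the tangential coordinate,
$$
D(\varphi p^{i+1})=(i+1)\beta\varphi p^i+O(p^{i+1}),
$$
where $\beta=1$ or $\beta=a$. In both cases $\beta$ is bounded away from zero on $\operatorname{supp}\chi$. So the Taylor series in $p$ of the remainder equals $Dg$ for a formal series $g$ divisible by $p$. By the first stage, the coefficients of $g$ are flat at both ends of the edge. Its Borel sum therefore lies in $\mathcal S$ and is flat on the other three edges. After treating each edge, the remainder $\chi_0$ belongs to the space $\mathcal F\subset\mathcal S$ of functions flat on the whole boundary. Every element of $\mathcal N$ has integral zero, so $\int\chi_0=0$.

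{\it Interior.} The operators $A$ and $D$ preserve $\mathcal F$, and $AD-DA=2\partial_3$. Hence, for $g\in\mathcal F$, the functions
$$
\partial_3g=\tfrac12(ADg-DAg),\qquad\partial_2g=Dg-\partial_3(ag),\qquad\partial_ag=Ag+\partial_3(m_2g-\partial_2g)
$$
all lie in $\mathcal N$. It remains to write $\chi_0$ as a sum of such derivatives. Fix $\vartheta\in C_c^\infty(0,1)$ with $\int\vartheta=1$, and put $\chi_1=\int\chi_0\,\d m_3$ and $\chi_2=\int\chi_1\,\d m_2$. Then
$$
\chi_0=\big(\chi_0-\chi_1\vartheta(m_3)\big)+\big(\chi_1-\chi_2\vartheta(m_2)\big)\vartheta(m_3)+\chi_2\vartheta(m_2)\vartheta(m_3).
$$
The three terms integrate to zero in $m_3$, $m_2$ and $a$ respectively. Their primitives in those variables therefore belong to $\mathcal F$, and $\chi_0\in\mathcal N$. \hfill$\Box$

\end{document}
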